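\documentclass[a4paper,12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\prob}{\mathbb{P}}

\title{A short proof of the max-semistable extreme value law for autoregressive processes with Cantor-like marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Sterk's extreme value law for stationary first-order autoregressive processes with two-valued innovations. It is shown that the visits of the process to one fixed interval act as independent trials for reaching a high level. The limit law and its extremal index then follow from the geometric distribution and the law of large numbers, without blocking or mixing estimates. The proof applies to every autoregressive coefficient $0<\beta<1$, the range to which Kern and Sterk have extended the law.
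\end{abstract}

\section{Introduction}

Write $M_n=\max\{X_0,\dots,X_{n-1}\}$ for the partial maxima of a stationary sequence $(X_k)$. When the tail of the marginal distribution carries a log-periodic factor, it is natural to study the limit
\[
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\leq x)
\]
along integers $k_n$ that grow geometrically. The resulting laws are called \emph{max-semistable}; see \cite{Megyesi} for independent variables and \cite{TemidoCanto} for dependent ones.

This paper concerns the stationary solution of
\begin{equation}
\label{eq:AR}
X_{k+1}=\beta X_k+\varepsilon_{k+1},\quad k\geq 0,
\end{equation}
where $0<\beta<1$ and the innovations $\varepsilon_1,\varepsilon_2,\dots$ are independent of each other and of $X_0$, with
\[
\prob(\varepsilon_k=0)=p\in(0,1),\qquad \prob(\varepsilon_k=1-\beta)=q=1-p.
\]
For $\beta\leq 1/2$, apart from the uniform case $\beta=p=1/2$, Sterk \cite[Theorem 3.1]{Sterk} proved that the maxima obey a max-semistable law with extremal index $p$. His proof adapts the method of Chernick \cite{Chernick}. It computes the law of the maximum over a short block by a recursion and then shows that separated blocks are nearly independent, using association, bounds on conditional distributions, and a modulus of continuity for the marginal. Kern and Sterk \cite{KernSterk} follow the same outline to cover all $0<\beta<1$ and all sample sizes. There are also general theorems on the extremal index \cite{CHM, FFT, TemidoCanto}. These rest on blocking as well, and their use requires checking dependence conditions at levels that vary with $n$.

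Here the law is proved for all $0<\beta<1$ without blocks. To climb to a high level, the process has to visit a certain fixed interval and then receive a long run of nonzero innovations. It cannot visit the interval again before the run has ended. Consequently the number of visits needed is \emph{exactly} geometrically distributed, and the law of large numbers converts this number into elapsed time. The only results used without proof are the strong law of large numbers for i.i.d.\ indicators and Slutsky's lemma.

The argument builds on known ideas. The closest is the treatment of the longest head run as the maximum of a random number of independent geometric variables, as in Gordon, Schilling, and Waterman \cite{GSW}. Replacing a random number of cycles by its mean is standard for maxima of regenerative processes \cite{Berman, Rootzen}, and a similar time change is used for induced dynamical systems \cite{BSTV}. Replacing exceedances by entrances into an annulus around a fixed point is a device of Freitas, Freitas, and Todd \cite{FFT}. What is added here is the observation that, for each $x$, a single annulus yields exactly independent trials for every large $n$, even though the process does not regenerate there.

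\section{The marginal distribution}

This section identifies the function that appears in the limit law. The facts are known \cite{Sterk, KernSterk}, and proofs are included to keep the paper self-contained.

Extend the innovations to an i.i.d.\ sequence indexed by $\mathbb{Z}$. Then
\begin{equation}
\label{eq:series}
X_k=\sum_{j=0}^\infty\beta^j\varepsilon_{k-j}\in[0,1]
\end{equation}
is a stationary solution of \eqref{eq:AR}; denote its marginal distribution function by $F_{\beta,p}$. Any solution satisfies $X_k=\beta^kX_0+\sum_{j=0}^{k-1}\beta^j\varepsilon_{k-j}$ and thus converges in distribution to $F_{\beta,p}$. So this is the only stationary marginal, and we may work with \eqref{eq:series} throughout.

\begin{lemma}
\label{lemma:step}
For $0<h\leq 1/\beta-1$ we have
\[
X_{k+1}>1-\beta h
\quad\Longleftrightarrow\quad
X_k>1-h \ \text{ and }\ \varepsilon_{k+1}=1-\beta.
\]
\end{lemma}

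\begin{proof}
If $\varepsilon_{k+1}=0$, then $X_{k+1}\leq\beta\leq 1-\beta h$. Otherwise $1-X_{k+1}=\beta(1-X_k)$.
\end{proof}

\begin{proposition}
\label{prop:tail}
The function $F_{\beta,p}$ is continuous. Moreover, there is a positive continuous function $\nu_{\beta,q}$ on $\mathbb{R}$ with period $|\log\beta|$ such that for $0<h\leq 1/\beta-1$ we have
\begin{equation}
\label{eq:tail}
\prob(X_0>1-h)=F_{\beta,q}(h)=h^{\log q/\log\beta}\,\nu_{\beta,q}(\log h).
\end{equation}
\end{proposition}

\begin{proof}
Suppose that $X_0$ has atoms, and let $y$ be the largest of the finitely many atoms of maximal mass. Since
\[
\prob(X_0=y)=p\prob(X_0=y/\beta)+q\prob(X_0=y/\beta+1-1/\beta),
\]
both points on the right have maximal mass too. The first forces $y=0$, and then the second is negative, which is impossible. This proves continuity for every $p$.

The variable $1-X_0=\sum_{j\geq 0}\beta^j(1-\beta-\varepsilon_{-j})$ has the continuous distribution function $F_{\beta,q}$, which gives the first equality in \eqref{eq:tail}. Lemma \ref{lemma:step} now yields $F_{\beta,q}(\beta h)=qF_{\beta,q}(h)$. Hence $h^{-\log q/\log\beta}F_{\beta,q}(h)$ is unchanged when $h$ is replaced by $\beta h$, and as a function of $\log h$ it has a periodic extension $\nu_{\beta,q}$. This function is positive because $F_{\beta,q}(h)\geq q^j$ as soon as $\beta^j\leq h$.
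\end{proof}

For $\beta\leq 1/2$ equation \eqref{eq:tail} covers all $0<h\leq 1$, so $\nu_{\beta,q}$ is the function of the same name in \cite{Sterk}.

\section{The extreme value law}

\begin{theorem}
\label{thm:main}
Let $0<\beta<1$ and $0<p<1$. Take $a_n=1/\beta^n$, $b_n=1$, and positive integers $k_n$ such that $k_nq^n\to t\in(0,\infty)$. Then for all $x<0$ the stationary process \eqref{eq:AR} satisfies
\[
\lim_{n\to\infty}\prob(a_n(M_{k_n}-b_n)\leq x)
=\exp\{-pt\,(-x)^{\log q/\log\beta}\nu_{\beta,q}(\log(-x))\}.
\]
\end{theorem}

The choice $k_n=\lfloor 1/q^n\rfloor$, for which $t=1$, gives \cite[Theorem 3.1]{Sterk}. The extension to $\beta>1/2$ and to other sample sizes is due to \cite{KernSterk}; it requires no extra work below.

Fix $x<0$ and write
\[
u_n=1+\beta^nx,\qquad
I_n=(u_n,u_{n+1}],\qquad
\psi=(-x)^{\log q/\log\beta}\nu_{\beta,q}(\log(-x)).
\]
We have to show that $\prob(M_{k_n}\leq u_n)\to e^{-pt\psi}$. Fix an integer $d\geq 0$ with $-\beta^dx\leq 1/\beta-1$. By Proposition \ref{prop:tail} we have
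\begin{equation}
\label{eq:level}
\prob(X_0>u_n)=q^n\psi\quad\text{for all } n\geq d.
\end{equation}
For $n\geq d$, Lemma \ref{lemma:step} with $h=1-u_n$ and with $h=1-u_{n+1}$ shows that $X_{k+1}\in I_{n+1}$ if and only if $X_k\in I_n$ and $\varepsilon_{k+1}=1-\beta$. By iteration, for every $r\geq 1$,
\begin{equation}
\label{eq:climb}
X_{k+r}\in I_{d+r}
\quad\Longleftrightarrow\quad
X_k\in I_d\ \text{ and }\ \varepsilon_{k+1}=\dots=\varepsilon_{k+r}=1-\beta.
\end{equation}

Call a time $k\geq 0$ a \emph{visit} if $X_k\in I_d$, and let $N_m$ be the number of visits among $0,\dots,m-1$. These notions do not depend on $n$. The law of large numbers (see Appendix \ref{sec:lln}) and \eqref{eq:level} give
\begin{equation}
\label{eq:lln}
\lim_{m\to\infty}\frac{N_m}{m}=\prob(X_0\in I_d)=(q^d-q^{d+1})\psi=pq^d\psi
\quad\text{almost surely}.
\end{equation}
In particular, there are almost surely infinitely many visits.

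From now on let $n>d$ and $r=n-d$. Call a visit $k$ \emph{successful} if $\varepsilon_{k+1}=\dots=\varepsilon_{k+r}=1-\beta$. Number the visits $1,2,\dots$ in order of occurrence, and let $K_n$ be the number assigned to the first successful one, with $K_n=\infty$ if there is none.

\begin{lemma}
\label{lemma:identity}
For all integers $m\geq 1$ we have
\[
\{M_{m+r}\leq u_n\}=\{M_r\leq u_n\}\cap\{K_n>N_m\}.
\]
\end{lemma}

\begin{proof}
Both sides require $M_r\leq u_n$, so assume this. Since $X_k\leq u_n$ implies $X_{k+1}\leq\beta u_n+1-\beta=u_{n+1}$, the first value to exceed $u_n$ lies in $I_n$. Thus $M_{m+r}>u_n$ if and only if $X_{k+r}\in I_n$ for some $0\leq k<m$. By \eqref{eq:climb} this says that one of the first $N_m$ visits is successful.
\end{proof}

\begin{lemma}
\label{lemma:geometric}
For all integers $i\geq 0$ we have $\prob(K_n>i)=(1-q^r)^i$.
\end{lemma}

\begin{proof}
If $j<k$ are both visits, then one of $\varepsilon_{j+1},\dots,\varepsilon_k$ is zero. Indeed, otherwise \eqref{eq:climb} would put $X_k$ in $I_{d+k-j}$, which is disjoint from $I_d$. So the run of nonzero innovations following $j$ has ended by time $k$, and at that time it is known whether $j$ is successful. For $i\geq 1$ the event
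\[
A_{i,k}=\{\text{the $i$th visit is at time $k$ and no earlier visit is successful}\}
\]
is therefore determined by $(\varepsilon_j)_{j\leq k}$, and hence independent of $\varepsilon_{k+1},\dots,\varepsilon_{k+r}$. Since the $i$th visit exists almost surely, we obtain
\[
\prob(K_n=i)=\sum_{k\geq 0}\prob(A_{i,k})\,q^r=q^r\prob(K_n>i-1).
\]
Thus $\prob(K_n>i)=(1-q^r)\prob(K_n>i-1)$, and $\prob(K_n>0)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $n\to\infty$. By \eqref{eq:level} we have $\prob(M_r>u_n)\leq rq^n\psi\to 0$, so Lemma~\ref{lemma:identity} gives
\[
\prob(M_{k_n}\leq u_n)=\prob(q^rK_n>q^rN_{k_n-r})+o(1).
\]
Lemma \ref{lemma:geometric} shows that $\prob(q^rK_n>y)=(1-q^r)^{\lfloor y/q^r\rfloor}\to e^{-y}$ for all $y\geq 0$. Since $q^r(k_n-r)\to tq^{-d}$, equation \eqref{eq:lln} shows that $q^rN_{k_n-r}$ converges almost surely to the constant $pt\psi$. By Slutsky's lemma, which needs no independence, $q^rK_n-q^rN_{k_n-r}$ converges in distribution to $E-pt\psi$, where $E$ is standard exponential. Hence
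\[
\lim_{n\to\infty}\prob(M_{k_n}\leq u_n)=\prob(E>pt\psi)=e^{-pt\psi}.\qedhere
\]
\end{proof}

For independent variables with the same marginal, \eqref{eq:level} gives the limit $e^{-t\psi}$. The extremal index $p$ enters the proof in \eqref{eq:lln}, as the fraction of the mass above $u_d$ that lies in $I_d$.

\section{Consequences for deterministic dynamics}

Let $\beta\leq 1/2$ and define
\[
f_\beta(y)=
\begin{cases}
y/\beta & \text{if } y<1-\beta,\\
y/\beta+1-1/\beta & \text{if } y\geq 1-\beta.
\end{cases}
\]
As observed in \cite{Sterk}, we have $X_k=f_\beta(X_{k+1})$ almost surely: if $X_k<1$, then $X_{k+1}<1-\beta$ precisely when $\varepsilon_{k+1}=0$. So $X_{m-1},\dots,X_0$ is an orbit segment of $f_\beta$ whose initial point has distribution $F_{\beta,p}$. Reversing a segment does not change its maximum, and therefore Theorem \ref{thm:main} also holds for the maxima along such orbits. In this picture the intervals $I_n$ are the annuli of \cite{FFT} at the repelling fixed point $1$.

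For $\beta=p=1/2$ the map $f_\beta$ is the doubling map and the marginal is uniform. Taking $x=-1$ gives
\[
\lim_{n\to\infty}\prob(M_{\lfloor 2^nt\rfloor}\leq 1-2^{-n})=e^{-t/2},
\]
which was derived from linear recursions in \cite{Haiman, BoerSterk}. Here one can take $d=0$. The visits are then almost surely the times at which $\varepsilon_k=0$, and the proof reduces to the classical argument for the longest head run. For general $x$ the event $\{X_k\in I_d\}$ may depend on infinitely many innovations, but this does not affect Lemma \ref{lemma:geometric}.

\appendix

\section{The frequency of visits}
\label{sec:lln}

The convergence in \eqref{eq:lln} is an instance of Birkhoff's ergodic theorem for a function of an i.i.d.\ sequence. It also follows from the next lemma, applied at the two endpoints of $I_d$, which uses only the strong law for i.i.d.\ indicators.

\begin{lemma}
For each $y\in\mathbb{R}$ we have, almost surely,
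\[
\lim_{m\to\infty}\frac{1}{m}\#\{0\leq k<m : X_k\leq y\}=F_{\beta,p}(y).
\]
\end{lemma}

\begin{proof}
Fix $\ell\geq 1$ and put $Z_k=\sum_{j=0}^{\ell-1}\beta^j\varepsilon_{k-j}$, so that $Z_k\leq X_k\leq Z_k+\beta^\ell$. Along each residue class modulo $\ell$ the variables $Z_k$ are i.i.d. Hence, for each $z$, the frequency of the events $\{Z_k\leq z\}$ tends almost surely to $\prob(Z_0\leq z)$, which lies between $F_{\beta,p}(z)$ and $F_{\beta,p}(z+\beta^\ell)$. Since
\[
\{Z_k\leq y-\beta^\ell\}\subseteq\{X_k\leq y\}\subseteq\{Z_k\leq y\},
\]
almost surely all limit points of the frequency of $\{X_k\leq y\}$ lie between $F_{\beta,p}(y-\beta^\ell)$ and $F_{\beta,p}(y+\beta^\ell)$. Now let $\ell\to\infty$ and use the continuity of $F_{\beta,p}$.
\end{proof}

\end{document}
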